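# A Theory of Learning with Persistent Faults

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a model that tolerates adversarial faults can require a number of samples linear in the number $B$ of possible faults, even in VC-dimension $d=1$. This lower bound lets the adversary choose a new fault for every input. We ask how long a fault must last for this cost to disappear, and study an adversary that must use one fault for a whole batch of $T$ inputs. We show that the worst-case regret with $n$ samples is $\Theta(\min\{1,\,d/T+\sqrt{d/n}\})$, with no logarithmic factor. For a target regret $\epsilon$, the critical duration is exactly $T=d/\epsilon$. Above it, the sample complexity is bounded independently of $B$. Below it, the sample complexity grows as $B^{1/\lceil\epsilon T\rceil}$, up to a factor $\log B$, whenever $\epsilon T$ is not an integer. Finally, for every individual VC class, we show that the unavoidable regret is asymptotic to $\kappa/T$, where $\kappa$ is an integer that we call the *star rank* of the class.

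## 1. Introduction

Models deployed on unreliable hardware face faults of very different lifetimes. A glitch may affect one prediction, while a damaged memory cell affects all of them. Between these extremes, a weight corrupted while being loaded stays wrong until it is loaded again, and so affects a batch of predictions.

Wu, Wang and Grama (2024) introduced *fault-tolerant PAC learning* to study the statistical cost of faults. In their adversarial setting, each model has up to $B$ faulty versions and is charged for the worst one on each input. They prove that $\Omega(B)$ samples can be necessary for a class of VC-dimension 1. They also observe, in closing, that ordinary uniform convergence suffices if the fault is chosen once and for all. This suggests a question that does not appear to have been studied: *how long must a fault persist before tolerating it requires no extra data?*

Formally, let $\mathcal H=\{h_{\mathbf w}:\mathbf w\in\mathcal W\}$ be a binary class of VC-dimension $d$, and let $\mathcal U(\mathbf w)\subset\mathcal W$ list the at most $B$ faulty versions of $\mathbf w$. The adversary sees $T$ independent examples from an unknown distribution and picks one fault for all of them. The risk of $\mathbf w$ is

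$$\mathbb E\left[\max_{\mathbf w'\in\mathcal U(\mathbf w)}\frac1T\sum_{t=1}^T 1\{h_{\mathbf w'}(\mathbf x_t)\ne y_t\}\right].$$

Given $n$ training examples, we seek a model of small *regret*, meaning that its risk is close to the best in the class.

**Our contributions.** Treating a long fault as permanent gives regret $O(\sqrt{d/T}+\sqrt{d/n})$, and that approach needs $T$ of order $d/\epsilon^2$. We show that order $d/\epsilon$ is enough. Empirical risk minimization (ERM) for the risk above has regret $O(d/T+\sqrt{d/n})$ for every adversarial fault-type. More precisely, for $n\ge d$ and $B\ge1600n/d$, the minimax regret is

$$\Theta\left(\min\left\{1,\ \frac1T\min\Big\{d,\frac{\log B}{\log(2en/d)}\Big\}+\sqrt{\frac dn}\right\}\right).$$

We then determine the exact exponent of $B$ in the worst-case sample complexity. For fixed $T$, $\epsilon<1$ and confidence, and up to a factor $\log B$, it falls in steps:

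| Duration | Sample complexity |
|---|---|
| $T<1/\epsilon$ | $dB$ |
| $1/\epsilon<T<2/\epsilon$ (if $d\ge2$) | $dB^{1/2}$ |
| $(s-1)/\epsilon<T<s/\epsilon$, for an integer $s\le d$ | $dB^{1/s}$ |
| $T>d/\epsilon$ | bounded independently of $B$ |

For a given class, the threshold is governed by its star rank, which can be smaller than its VC-dimension. For halfspaces in $\mathbb R^p$, the star rank is $\lfloor p/2\rfloor$.

In summary, we obtain (i) the minimax regret up to a universal constant (Theorem 1); (ii) the exact critical duration and the exponents below it (Theorem 2); and (iii) a characterization for each VC class (Theorem 3).

**Related work.** Our case $T=1$ is the adversarial model of Wu et al. (2024). Our lower bounds extend their Lemma 2, whose hidden-support argument comes from Montasser et al. (2019). For input perturbations, this obstruction can be avoided by improper learning (Montasser et al., 2019; Hanneke & Shaeiri, 2026) or by weakening the benchmark (Raman et al., 2023). Our learner is proper and faces the same adversary as its benchmark.

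Perturbations shared by a batch also appear in the $m$-sharpness objective (Foret et al., 2021; Andriushchenko & Flammarion, 2022) and in certified training against universal perturbations (Xu & Singh, 2024). Those works do not determine the minimax rate as a function of the batch size.

Our proofs borrow several ideas. Smoothing a maximum and interpolating between two laws is standard in Gaussian approximation (Chernozhukov et al., 2013). We smooth with memoryless noise, as in follow-the-perturbed-leader (Kalai & Vempala, 2005). We control ties through the link between stability and generalization (Caponnetto & Rakhlin, 2006; Shalev-Shwartz et al., 2010). The star rank builds on the star number of Hanneke & Yang (2015), and its defining pattern resembles that of dp-rank in model theory (see Aschenbrenner et al., 2016). Our Ramsey argument is a product form of the trichotomy of singletons, co-singletons and chains (Balogh & Bollobás, 2005).

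## 2. Problem Formulation

Let $\mathcal H=\{h_{\mathbf w}:\mathbf w\in\mathcal W\}\subset\{0,1\}^{\mathcal X}$ have VC-dimension $1\le d<\infty$. For an example $z=(\mathbf x,y)$, write $f_{\mathbf w}(z)=1\{h_{\mathbf w}(\mathbf x)\ne y\}$. The loss class $\mathcal F=\{f_{\mathbf w}:\mathbf w\in\mathcal W\}$ also has VC-dimension $d$. We write $Pf=\mathbb E_{z\sim P}f(z)$, use natural logarithms, and make the usual measurability assumptions. The letters $c,C$ denote positive universal constants.

**Persistent faults.** A *fault-type* assigns a nonempty set $\mathcal U(\mathbf w)\subset\mathcal W$ to each $\mathbf w$. It has *size at most $B$* if $|\mathcal U(\mathbf w)|\le B$ for all $\mathbf w$, where $B=\infty$ means no restriction. Put $F_{\mathbf w}=\{f_{\mathbf w'}:\mathbf w'\in\mathcal U(\mathbf w)\}$. For nonempty $U\subset\mathcal F$ and an integer $T\ge1$, define

$$R_T(U;P)=\mathbb E_{z_1,\dots,z_T\sim P}\left[\max_{f\in U}\frac1T\sum_{t=1}^Tf(z_t)\right].$$

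The risk of the model $\mathbf w$ is $R_T(F_{\mathbf w};P)$.

**Example 1** (Transient faults). For $T=1$, this is the adversarial fault-tolerant risk of Wu et al. (2024).

**Example 2** (Permanent faults). As $T\to\infty$, the risk tends to $R_\infty(U;P)=\sup_{f\in U}Pf$, the error under the worst fixed fault.

**Learning with persistent faults.** A learning rule maps $n$ independent examples from $P$ to an index $\hat{\mathbf w}\in\mathcal W$. Its regret is

$$\mathsf{Reg}=R_T(F_{\hat{\mathbf w}};P)-\inf_{\mathbf w}R_T(F_{\mathbf w};P).$$

The sample complexity $\mathcal M_T(\epsilon,\delta;\mathcal H,\mathcal U)$ is the least $n\ge1$ for which some rule has $\Pr[\mathsf{Reg}\ge\epsilon]\le\delta$ under every $P$.

Let $P_n$ be the empirical distribution. The *ERM rule* minimizes $R_T(F_{\mathbf w};P_n)$, so it resamples batches from the training set with replacement. A minimizer exists because this objective takes finitely many values.

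**A standard inequality.** For fixed real weights $a_t$ and independent $z_t\sim P$,

$$\mathbb E\sup_{f\in\mathcal F}\Big|\sum_ta_t\big(f(z_t)-Pf\big)\Big|\le C\sqrt{d\sum_ta_t^2}.\tag{1}$$

This follows from symmetrization and Dudley's entropy integral, using the packing bound of Haussler (1995) for the measure that gives $z_t$ mass proportional to $a_t^2$.

## 3. Main Results

We first give bounds in terms of $d$, $B$ and $T$, and then turn to individual classes.

### 3.1. General Characterizations

**Warm-up: treating faults as permanent.** By Jensen's inequality and (1), we have $0\le R_T-R_\infty\le C\sqrt{d/T}$. Minimizing the empirical permanent risk therefore gives expected regret $O(\sqrt{d/T}+\sqrt{d/n})$.

This approach loses $\sqrt{d/T}$ even when $P$ is known. Let $\mathbf x$ be uniform on $d$ shattered points, let $y$ be a fair coin, and let $T\ge d$. Every model has permanent risk $1/2$. A fault-free model has $R_T=1/2$. A model whose faults realize all $2^d$ labelings has $R_T=1/2+\Omega(\sqrt{d/T})$, since the adversary can oppose the majority label at each point. To do better, we must estimate these fluctuations uniformly over all subsets of $\mathcal F$.

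**Reduction to two samples.** We begin with the bias caused by resampling.

**Fact 1.** *For every nonempty $U\subset\mathcal F$, we have $0\le\mathbb E R_T(U;P_n)-R_T(U;P)\le C\sqrt{d/n}$.*

*Proof.* A batch from $P_n$ is specified by $T$ uniform indices in $[n]$. Group the positions $t\in[T]$ by their index, and let $N_j$ be the sizes of the nonempty groups. Choose a uniform representative $\pi_j$ from each group, and independently draw $z_1,\dots,z_T\sim P$. Distinct indices carry independent examples, so

$$T\cdot\mathbb ER_T(U;P_n)=\mathbb E\max_{f\in U}\sum_jN_jf(z_{\pi_j}).$$

Averaging the inner sum over the representatives gives $\sum_tf(z_t)$. Jensen's inequality yields the lower bound.

For the upper bound, set $a_{\pi_j}=N_j-1$, and set $a_t=-1$ at all other positions. These weights sum to zero, so

$$\sum_jN_jf(z_{\pi_j})-\sum_tf(z_t)=\sum_ta_t\big(f(z_t)-Pf\big).$$

Moreover, $\sum_ta_t^2=\sum_jN_j(N_j-1)$ has mean $T(T-1)/n$. Apply (1) conditionally on the weights, and then Jensen's inequality. □

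Let $P_n'$ be an independent copy of $P_n$, and define

$$D_n(B)=\mathbb E\sup_{\emptyset\ne U\subset\mathcal F,\ |U|\le B}\big[R_T(U;P_n')-R_T(U;P_n)\big].$$

**Lemma 1.** *For every fault-type of size at most $B$, with probability at least $1-\delta$, ERM satisfies*

$$\mathsf{Reg}\le D_n(B)+C\sqrt{\frac{d+\log(1/\delta)}n}.$$

*Proof.* Fix $\mathbf w^*$ with risk within $1/n$ of the infimum. The regret of ERM is at most $\Psi+1/n$, where

$$\Psi=\sup_{\mathbf w}\big[R_T(F_{\mathbf w};P)-R_T(F_{\mathbf w};P_n)\big]+\big[R_T(F_{\mathbf w^*};P_n)-R_T(F_{\mathbf w^*};P)\big].$$

Fact 1 gives $R_T(F_{\mathbf w};P)\le\mathbb ER_T(F_{\mathbf w};P_n')$, so the first term has mean at most $D_n(B)$. The second has mean at most $C\sqrt{d/n}$, again by Fact 1.

If one training example is replaced, each position of a resampled batch is affected with probability $1/n$. Thus each $R_T(U;P_n)$ changes by at most $1/n$, and $\Psi$ changes by at most $2/n$. McDiarmid's inequality finishes the proof. □

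**Comparing two distributions.** One more example increases the adversary's score exactly when some currently best fault errs on it. The difficulty is that up to $B$ faults may be tied for best, and the union of their error sets can be complex. We reduce the number of ties by giving each fault a random integer head start. Write $\mu(b)=\min\{1,\sqrt{(\log b)/T}\}$.

**Lemma 2.** *Let $Q_0,Q_1$ be finitely supported distributions, and let $\Delta,\Gamma\ge0$. Suppose that for all $k\ge1$ and $f_1,\dots,f_k\in\mathcal F$, with $g=\max_if_i-f_1$,*

$$|Q_1f_1-Q_0f_1|\le\Delta,\qquad(Q_1g-Q_0g)^2\le k\Gamma\,(Q_0g+Q_1g).\tag{2}$$

*Then for every finite nonempty $U\subset\mathcal F$, real $\lambda\ge2$ and integer $s\ge1$,*

$$R_T(U;Q_1)-R_T(U;Q_0)\le\frac{s-1+2|U|\lambda^{-s}}T+\Delta+\sqrt{8\lambda\Gamma\mu(|U|)}.$$

*Proof.* Let $(G_f)_{f\in U}$ be independent nonnegative integers with $\Pr[G_f\ge j]=\lambda^{-j}$ for all integers $j\ge0$. Define

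$$M_t=\max_{f\in U}\Big(G_f+\sum_{i\le t}f(z_i)\Big),\qquad\widetilde R(Q)=\frac1T\,\mathbb E_{G,\ z_i\sim Q}[M_T].$$

For every $Q$,

$$0\le T\big(\widetilde R(Q)-R_T(U;Q)\big)\le\mathbb E\max_fG_f\le\sum_{j\ge1}\min\{1,|U|\lambda^{-j}\}\le s-1+2|U|\lambda^{-s}.$$

It remains to bound $\widetilde R(Q_1)-\widetilde R(Q_0)$.

Fix $0<\theta<1$ and draw the examples from $Q_\theta=(1-\theta)Q_0+\theta Q_1$. Let $L$ and $L'$ be the sets of functions attaining $M_{T-1}$ and $M_T$, respectively. Put $v=\max_{f\in L}f$. All scores are integers, so $M_T=M_{T-1}+v(z_T)$. Differentiating the product measure $Q_\theta^T$ and using the symmetry of $M_T$ gives

$$\frac{d}{d\theta}\widetilde R(Q_\theta)=\mathbb E[Q_1v-Q_0v].\tag{3}$$

*There are few ties.* Condition on the examples and on all head starts except $G_f$. If $|U|>1$, there is an integer $j$ such that $f\in L$ exactly when $G_f\ge j$, and $L=\{f\}$ exactly when $G_f\ge j+1$. For every integer $j$, we have $\Pr[G_f\ge j]\le\lambda\Pr[G_f\ge j+1]$. Summing over $f$ gives

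$$\mathbb E|L|\le\lambda\Pr[|L|=1]\le\lambda,\tag{4}$$

which also holds when $|U|=1$.

*Tied faults add little to the error set.* Choose $f^+\in L$ maximizing $Q_\theta f$, and choose $f^-\in L'$ minimizing $Q_\theta f$. Break remaining ties by a fixed order on $U$. Then $f^-$ is a symmetric function of $z_1,\dots,z_T$.

If $v(z_T)=1$, then $L'=\{f\in L:f(z_T)=1\}$. If $v(z_T)=0$, then $L\subset L'$. In both cases $v(z_T)\le f^-(z_T)$ and $L\cap L'\ne\emptyset$. The latter implies $Q_\theta f^-\le Q_\theta f^+$. Hence, for $g=v-f^+$,

$$\mathbb E[Q_\theta g]\le\mathbb E\big[f^-(z_T)-Q_\theta f^-\big]=\mathbb E\Big[\frac1T\sum_{t=1}^Tf^-(z_t)-Q_\theta f^-\Big]\le\sqrt{\frac{\log|U|}{2T}}.$$

The first step uses the independence of $v$ and $z_T$, the second uses symmetry, and the third is Hoeffding's maximal inequality. Since $0\le g\le1$, we obtain

$$\mathbb E[Q_\theta g]\le\mu(|U|).\tag{5}$$

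Now apply (2) to the members of $L$, with $f_1=f^+$. Note that $Q_0+Q_1\le Q_\theta/\min\{\theta,1-\theta\}$. By Cauchy–Schwarz, (4) and (5), the derivative (3) is at most

$$\Delta+\mathbb E\sqrt{\frac{\Gamma\,|L|\,Q_\theta g}{\min\{\theta,1-\theta\}}}\le\Delta+\sqrt{\frac{\lambda\Gamma\mu(|U|)}{\min\{\theta,1-\theta\}}}.$$

Integrate, using $\int_0^1\min\{\theta,1-\theta\}^{-1/2}d\theta=\sqrt8$. □

The head starts are used only in the analysis. We may therefore tune $\lambda$ and $s$ without changing the learning rule.

**Proposition 1.** *Let $n\ge d$, $r=2en/d$ and $\bar B=\min\{B,r^d\}$. For every real $\lambda\ge2$ and integer $s\ge1$,*

$$D_n(B)\le\frac{s-1+2\bar B\lambda^{-s}}T+C\sqrt{\frac dn}+C\sqrt{\frac{\lambda\,\mu(\bar B)\log r}r}.\tag{6}$$

*Proof.* By Sauer's lemma, $\mathcal F$ has at most $r^d$ restrictions to the $2n$ sample points. Keeping one function per restriction, we may assume $|U|\le\bar B$. Let $\Delta,\Gamma$ be the least constants satisfying (2) for $Q_0=P_n$ and $Q_1=P_n'$. They do not depend on $U$, and (1) gives $\mathbb E\Delta\le C\sqrt{d/n}$.

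To bound $\Gamma$, swap the $i$th examples of the two samples independently with probability $1/2$, for each $i$. This preserves their joint law and the measure $P_n+P_n'$. For a fixed binary $g$, the quantity $n(P_n'g-P_ng)$ is a sum of random signs whose squared coefficients total at most $n(P_ng+P_n'g)$. By Hoeffding's inequality,

$$\Pr\big[(P_n'g-P_ng)^2>ku\,(P_ng+P_n'g)\big]\le2e^{-nku/2}.$$

For each $k$, the functions $g$ in (2) have at most $r^{dk}$ restrictions. Taking $u=\frac2n(\log(2r^d)+\xi)$ with $\xi\ge0$, a union bound gives

$$\Pr[\Gamma>u]\le2\sum_{k\ge1}(e^{-\xi}/2)^k\le2e^{-\xi}.$$

Hence $\mathbb E\Gamma\le\frac2n(\log(2r^d)+2)\le C(\log r)/r$. The result follows from Lemma 2 and Jensen's inequality. □

**Lower bounds.** We first state the hidden-support argument in a form that we will use twice. Given integers $n,N\ge1$, put $q=\lceil\sqrt{nN}\rceil$. Let $Z_1,\dots,Z_k$ be disjoint blocks of $N+q$ examples each. A *support* is a set $J$ consisting of exactly $q$ examples from each block. Let $P_J$ be uniform on $J$.

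**Lemma 3.** *Let $\mathcal W$ be infinite and $a>0$. Suppose that each support $J$ has a finite nonempty set $U_J\subset\mathcal F$ whose members vanish on $J$, and that*

$$R_T(U_{J'};P_J)\ge a\,P_J(J\setminus J')\quad\text{for all supports }J,J'.$$

*Then there is a fault-type of size at most $\max_J|U_J|$ with the following property. Every rule using $n$ examples has, under some distribution, regret at least $a(1-6\sqrt{n/N})$ with probability at least $1/2$.*

*Proof.* Choose $\mathcal U$ so that the sets $F_{\mathbf w}$ range over exactly the finitely many sets $U_J$, using one index for each function in $U_J$. A rule then selects a support $\hat J$. The optimal risk under $P_J$ is zero, so the regret is at least $a(1-P_J(\hat J))$.

Draw $J$ uniformly, and then draw the training sample and a further example $z$ from $P_J$. The probability that $z$ occurs in the sample is at most $n/q$. Condition on the sample, on the block of $z$, and on $z$ being unseen. By symmetry, $z$ is uniform on the unseen examples of its block. There are at least $N$ of these, and at most $q$ lie in $\hat J$. Thus

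$$\mathbb E P_J(\hat J)\le n/q+q/N\le3\sqrt{n/N}.$$

Fix a $J$ for which this bound holds, and apply Markov's inequality. □

Let $\mathcal H_d$ be the class of indicators of subsets of $\mathbb N$ with at most $d$ elements. It has VC-dimension $d$.

**Lemma 4.** *Let $n\ge1$ and $1\le B<\infty$, and let $1\le s\le\min\{d,T\}$ be an integer. There is a fault-type of size at most $B$ on $\mathcal H_d$ such that every rule using $n$ examples has, under some distribution and with probability at least $1/2$,*

$$\mathsf{Reg}\ge\frac sT\left(1-20\sqrt{\frac n{dB^{1/s}}}\right).$$

*Proof.* Set $m=\max\{s,\lfloor sB^{1/s}/e\rfloor\}$ and $N=m\lfloor d/s\rfloor$. Then $\binom ms\le B$ and $N\ge dB^{1/s}/(4e)$. Use a single block $Z_1$ of $N+q$ points, all labeled $0$.

For each support $J$, divide $Z_1\setminus J$ into $m$ cells of size $\lfloor d/s\rfloor$. Let $U_J$ consist of the losses of the indicators of all unions of $s$ cells. These indicators belong to $\mathcal H_d$, and their losses vanish on $J$.

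Among the first $s$ examples of a batch, those outside $J'$ occupy at most $s$ cells of $Z_1\setminus J'$. One member of $U_{J'}$ therefore errs on all of them. Lemma 3 applies with $a=s/T$, and $6\sqrt{4e}<20$. □

We can now state our first main result.

**Theorem 1.** *Let $n\ge d$, $2\le B\le\infty$ and $\sigma=\min\{d,\ \log B/\log(2en/d)\}$. For every class of VC-dimension $d$ and every fault-type of size at most $B$, with probability at least $1-\delta$, ERM satisfies*

$$\mathsf{Reg}\le C\left(\frac{\lceil\sigma\rceil}T+\sqrt{\frac{d+\log(1/\delta)}n}\right).$$

*Conversely, if $B\ge1600n/d$, there is a fault-type of size at most $B$ on $\mathcal H_d$ for which every rule has, under some distribution, regret at least $c\min\{1,\sigma/T+\sqrt{d/n}\}$ with probability at least $c$. In this range $\sigma\ge1$, so the bounds match.*

*Proof.* Put $r=2en/d$, so that $\bar B=r^\sigma$. In (6), take $\lambda=2r^{1/8}$ and $s=\lceil8\sigma\rceil$. Then $2\bar B\lambda^{-s}\le1$, so the first term is at most $8\lceil\sigma\rceil/T$. The last term is at most a constant times

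$$\Big(\frac\sigma T\Big)^{1/4}r^{-7/16}(\log r)^{3/4}\le C\Big(\frac\sigma T\Big)^{1/4}\big(r^{-1/2}\big)^{3/4}\le C\Big(\frac\sigma T+r^{-1/2}\Big).$$

Lemma 1 gives the upper bound.

For the lower bound, note that $r^5\ge1600n/d$. We may therefore replace $B$ by $\min\{B,r^{5d}\}$ and assume that it is finite. Take $s=\min\{T,\max\{1,\lfloor\sigma/5\rfloor\}\}$. Then $B^{1/s}\ge1600n/d$: this holds by assumption if $s=1$, and otherwise $B^{1/s}\ge r^5$. Lemma 4 gives regret at least

$$\frac s{2T}\ge\min\Big\{\frac12,\frac\sigma{20T}\Big\}.$$

The fault-type $\mathcal U(\mathbf w)=\{\mathbf w\}$ gives regret $c\sqrt{d/n}$ with constant probability, by the usual agnostic lower bound (Shalev-Shwartz & Ben-David, 2014, Thm. 6.8). Use whichever fault-type gives the larger bound. □

**Remark 1.** Once $T\ge C\min\{d,\log B\}/\epsilon$, the sample complexity is $O((d+\log(1/\delta))/\epsilon^2)$, the same as without faults.

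**Example 3** (Deletion faults). A threshold network with edge set $E$ has $d=O(|E|\log|E|)$ (Bartlett & Maass, 2003). If any $k$ edges may be deleted, then $B\le(|E|+1)^k$. The fault-free sample bound therefore holds as soon as deletions persist for $Ck\log|E|/\epsilon$ inputs.

Our second main result locates the transition exactly. Let $\mathcal M_T^*(\epsilon,\delta;d,B)$ be the supremum of the sample complexity over classes of VC-dimension $d$ and fault-types of size at most $B$.

**Theorem 2.** *Let $0<\epsilon<1$ and $0<\delta<1/2$. Suppose that $\epsilon T$ is not an integer, and put $s=\lceil\epsilon T\rceil$.*

1. *If $T<d/\epsilon$, then for all $2\le B<\infty$,*
$$c_1\,dB^{1/s}\le\mathcal M_T^*(\epsilon,\delta;d,B)\le c_2\,dB^{1/s}\log B,$$
*where $c_1,c_2>0$ depend only on $T,\epsilon,\delta$.*
2. *If $T>d/\epsilon$, then $\mathcal M_T^*(\epsilon,\delta;d,\infty)<\infty$.*

*Both upper bounds are attained by ERM.*

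*Proof.* In the first case, $s\le\min\{d,T\}$. By Lemma 4, every sample size $n\le(1-\epsilon T/s)^2dB^{1/s}/400$ is insufficient. This proves the lower bound.

For the upper bound, put $\gamma=\epsilon T-(s-1)\in(0,1)$ and $\lambda=2(4B/\gamma)^{1/s}$. Lemma 1 and (6), with $\mu\le1$, give

$$\mathsf{Reg}\le\frac{s-1+\gamma/4}T+C\sqrt{\frac{\lambda d\log(2en/d)+\log(1/\delta)}n}.$$

Take $n=\lceil Kd\lambda\log\lambda\rceil$. For $K$ large enough in terms of $T,\gamma,\delta$, the last term is at most $\gamma/(2T)$, and the regret is below $\epsilon$.

In the second case, apply (6) with $d+1$ in place of $s$ and with $\lambda=r^{(2d+1)/(2d+2)}\ge2$. Since $\bar B=r^d$,

$$D_n(\infty)\le\frac dT+Cr^{-1/2}+Cr^{-1/(4d+4)}\sqrt{\log r}.$$

The right side tends to $d/T<\epsilon$ as $n\to\infty$, and Lemma 1 completes the proof. □

### 3.2. Individual Classes and the Star Rank

Theorem 2 concerns the worst class of a given VC-dimension. For a particular class, define its *regret floor* by

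$$\rho_T(\mathcal H)=\inf\Big\{\epsilon>0:\ \sup_{\mathcal U}\mathcal M_T(\epsilon,1/4;\mathcal H,\mathcal U)<\infty\Big\}.$$

This is the best accuracy attainable with a sample size that does not depend on the fault-type. Clearly $\rho_T(\mathcal H)\le1$.

A *$(k,m)$-star* consists of disjoint sets $Z_1,\dots,Z_k$ of $m$ labeled examples each, with the following property. For every transversal $(z_1,\dots,z_k)\in\prod_iZ_i$, some $f\in\mathcal F$ equals $1$ on $z_1,\dots,z_k$ and $0$ on the rest of $\bigcup_iZ_i$. We call $f$ a *witness* of that transversal. The *star rank* $\kappa(\mathcal H)$ is the largest $k\ge0$ such that $(k,m)$-stars exist for all $m$. Any transversal of a $(k,2)$-star is shattered by $\mathcal F$, so $\kappa(\mathcal H)\le d$.

**Theorem 3.** *Let $\mathcal H$ have finite VC-dimension and star rank $\kappa$. If $\kappa=0$, then $\rho_T(\mathcal H)=0$ for every $T$. Otherwise,*

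$$\frac\kappa T\Big(1-\big(1-\tfrac1\kappa\big)^T\Big)\le\rho_T(\mathcal H)\le\frac\kappa T.$$

*In particular, $T\rho_T(\mathcal H)\to\kappa$ as $T\to\infty$.*

**Remark 2.** The star number of Hanneke & Yang (2015) is the supremum of those $m$ for which there are points $\mathbf x_1,\dots,\mathbf x_m$ and hypotheses $h_0,\dots,h_m$ such that, on these points, each $h_i$ with $i\ge1$ differs from $h_0$ exactly at $\mathbf x_i$. Labeling such points by $h_0$ gives a $(1,m)$-star. Conversely, removing one example from a $(1,m+1)$-star gives such a configuration, with the witness of that example serving as $h_0$. Thus $\kappa=0$ exactly when the star number is finite.

At $T=1$, Theorem 3 is therefore a zero-one law for the original adversarial model. The floor is $0$ if the star number is finite, and $1$ otherwise.

**Example 4** (Halfspaces). For affine halfspaces in $\mathbb R^p$ with $p\ge2$, we claim that

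$$\kappa=\lfloor p/2\rfloor,\qquad\rho_T=\min\{1,\lfloor p/2\rfloor/T\}.$$

Put $k=\lfloor p/2\rfloor$. For $A\subset\mathbb N$ with $|A|\le k$, the inequality $-\prod_{a\in A}(t-a)^2\ge0$ defines a halfspace meeting the curve $(t,t^2,\dots,t^p)$ exactly at $t\in A$. The class restricted to the integer points of this curve thus contains $\mathcal H_k$. Hence $\kappa\ge k$, and Lemma 4 with $s=\min\{k,T\}$ and $B\to\infty$ gives $\rho_T\ge\min\{1,k/T\}$.

Conversely, take a $(j,m)$-star. Shift the witnesses slightly so that none of its points lies on their boundaries. Represent $(\mathbf x,y)$ by $(1-2y)(\mathbf x,1)\in\mathbb R^{p+1}$, so that each witness errs exactly where a linear functional is positive. Delete one transversal. Its witness is negative on all remaining vectors, so positive rescaling places these vectors in an affine copy of $\mathbb R^p$.

The remaining $(m-1)^j$ transversals are now $j$-element subsets of $j(m-1)$ points, each strictly cut off by a hyperplane. This survives a small perturbation to general position. For fixed $j$ and $p$, a set of $N$ points in $\mathbb R^p$ has $O(N^{\lfloor p/2\rfloor})$ such subsets (Clarkson & Shor, 1989). Letting $m\to\infty$ gives $\kappa\le k$, and Theorem 3 completes the claim.

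**A Ramsey argument.** To prove Theorem 3, we show that any set of faults can be replaced by boundedly many of its members, at a cost of $\kappa$ errors on most batches.

We use the product Ramsey theorem (Graham et al., 1990, §5.1). Given $T$, $\ell$ and a number of colors, there is an $M$ such that every coloring of $\binom{[M]}3^T$ is constant on $\prod_t\binom{I_t}3$ for some $\ell$-element sets $I_1,\dots,I_T\subset[M]$.

For a batch $\mathbf z=(z_1,\dots,z_T)$, write $f(\mathbf z)=\sum_tf(z_t)$. An array $(z_{t,a})_{t\in[T],a\in[M]}$ of examples defines a batch $\mathbf z_\tau=(z_{t,\tau_t})_t$ for each $\tau\in[M]^T$.

**Fact 2.** *There is an $M=M(\mathcal H,T)$ with the following property. For every such array, with repetitions allowed, and every choice of functions $f_\tau\in\mathcal F$, there are $\tau,\tau'\in[M]^T$ that differ in every coordinate and satisfy*

$$f_\tau(\mathbf z_{\tau'})\ge f_{\tau'}(\mathbf z_{\tau'})-\kappa.$$

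*Proof.* Choose $m\ge2$ so that no $(\kappa+1,m)$-star exists. Color a tuple of triples $(\{a_t<b_t<c_t\})_t$ by the $3T$ bits

$$\big(f_b(z_{t,a_t}),\ f_b(z_{t,b_t}),\ f_b(z_{t,c_t})\big)_{t\in[T]},\qquad b=(b_1,\dots,b_T).$$

Apply the product Ramsey theorem with $\ell=m+2$, and relabel each $I_t$ in increasing order as $\{0,\dots,m+1\}$. We obtain bits $\alpha_t^-,\alpha_t,\alpha_t^+$ such that, for all $\tau\in[m]^T$ and $a\in[m]$,

$$f_\tau(z_{t,a})=\begin{cases}\alpha_t^-&a<\tau_t,\\ \alpha_t&a=\tau_t,\\ \alpha_t^+&a>\tau_t.\end{cases}$$

Call row $t$ a *spike* if $(\alpha_t^-,\alpha_t,\alpha_t^+)=(0,1,0)$. The entries $z_{t,a}$ with $t$ a spike and $a\in[m]$ are distinct, because any two are separated by some $f_\tau$. Any $\kappa+1$ spikes would therefore form a $(\kappa+1,m)$-star. So there are at most $\kappa$ spikes.

Set $(\tau_t,\tau_t')=(2,1)$ if $\alpha_t^-=1$, and $(\tau_t,\tau_t')=(1,2)$ otherwise. At $z_{t,\tau_t'}$, the function $f_\tau$ equals $\max\{\alpha_t^-,\alpha_t^+\}$, while $f_{\tau'}$ equals $\alpha_t$. The former is at least the latter except in spike rows. □

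**Lemma 5.** *For $0<\eta<1$, there is a finite $B_0=B_0(\mathcal H,T,\eta)$ with the following property. For every finitely supported $Q$ and every nonempty $U\subset\mathcal F$, some nonempty $U'\subset U$ with $|U'|\le B_0$ satisfies*

$$R_T(U;Q)\le R_T(U';Q)+\kappa/T+\eta.$$

*Proof.* For each batch $\mathbf z$, fix $f_{\mathbf z}\in U$ maximizing $f(\mathbf z)$. Say that $f$ *serves* $\mathbf z$ if $f(\mathbf z)\ge f_{\mathbf z}(\mathbf z)-\kappa$. Take $M$ from Fact 2 and put $\beta=\eta^{M^T}/M^{2T}$. We claim that if a set $E$ of batches has $Q^T(E)\ge\eta$, then a single member of $U$ serves a subset of $E$ of measure at least $\beta$.

Fill a $T\times M$ array with independent draws from $Q$. Applying Jensen's inequality once in each row gives

$$\Pr\big[\mathbf z_\tau\in E\text{ for all }\tau\in[M]^T\big]\ge Q^T(E)^{M^T}\ge\eta^{M^T}.$$

On this event, Fact 2 with $f_\tau=f_{\mathbf z_\tau}$ gives a pair $\tau,\tau'$, differing in every coordinate, such that $f_{\mathbf z_\tau}$ serves $\mathbf z_{\tau'}\in E$. There are at most $M^{2T}$ such pairs, and each fixed pair indexes two independent batches. Hence, for independent $\mathbf z,\mathbf z'\sim Q^T$,

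$$\Pr[\mathbf z'\in E\text{ and }f_{\mathbf z}\text{ serves }\mathbf z']\ge\beta.$$

Fixing a suitable $\mathbf z$ proves the claim.

Start with $U'=\emptyset$. While the batches not served by $U'$ have measure at least $\eta$, add the function given by the claim. This stops within $B_0=\lceil1/\beta\rceil$ steps. Passing from $U$ to $U'$ then loses at most $\kappa$ errors on served batches, and at most $T$ errors on a set of measure below $\eta$. □

**Proof of Theorem 3.** Apply Lemma 5 with $Q=P_n'$. Since $U'\subset U$ implies $R_T(U';P_n)\le R_T(U;P_n)$, we have

$$D_n(\infty)\le D_n(B_0)+\kappa/T+\eta.$$

Taking $s=1$ and $\lambda=\sqrt r$ in (6) shows that $\limsup_nD_n(B_0)\le0$. As $\eta$ is arbitrary, Lemma 1 gives $\rho_T\le\kappa/T$. This also settles the case $\kappa=0$.

Now let $\kappa\ge1$, so that $\mathcal W$ is infinite. Given $n$ and $N$, take the blocks in Lemma 3 to be those of a $(\kappa,N+q)$-star. Let $U_J$ contain one witness for each transversal disjoint from $J$. These functions vanish on $J$.

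On any batch, some member of $U_{J'}$ errs at least once in every block that contains a batch example outside $J'$. With $\phi(u)=1-(1-u)^T$, this gives

$$R_T(U_{J'};P_J)\ge\frac1T\sum_{i=1}^\kappa\phi\big(P_J(Z_i\setminus J')\big)\ge\frac{\kappa\,\phi(1/\kappa)}T\,P_J(J\setminus J').$$

The last step uses the concavity of $\phi$ and $P_J(Z_i\setminus J')\le1/\kappa$. Thus Lemma 3 applies with $a=\kappa\phi(1/\kappa)/T$. For each $n$ we may take $N$ arbitrarily large, so no sample size achieves an $\epsilon<a$ for all fault-types. □

## 4. Conclusion and Discussion

The statistical cost of adversarial faults depends sharply on how often the adversary may change them. Each additional $1/\epsilon$ inputs of persistence lowers the exponent of $B$ from $1/s$ to $1/(s+1)$, until the dependence on $B$ vanishes past $T=d/\epsilon$. For an individual class and small $\epsilon$, the star rank takes the place of $d$ in this threshold. The same ERM rule attains all of our upper bounds.

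Some finer questions remain open. Theorem 2 leaves a factor $\log B$ and excludes integer values of $\epsilon T$. When $B<1600n/d$, we have not determined the joint dependence of the regret on $B$, $T$ and $n$.

**Computational aspects.** Given an oracle for the worst fault on a batch, the ERM objective can be estimated by sampling batches from the training set. Our results concern its minimizers and do not give an efficient way to find one.

**Other variations.** For purely random faults, persistence does not change the risk, by linearity of expectation. Wu et al. (2024) also allow an adversary that chooses among fault *distributions*. Its scores need not be integers, so Lemma 2 does not apply, and we do not know whether the exponent of $B$ still falls in steps.
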